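# A Square-Root Law for Private Payment Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A payment channel without privacy can carry a constant fraction of random traffic forever on a fixed deposit. Twilight, a differentially private payment channel network, needs a deposit that grows with the channel's lifetime. We determine how large the deposit must be under *any* protocol, including one that rejects payments in order to protect privacy.

We consider unit payments, with no fees or on-chain top-ups, and an attacker who issues every request except the one being hidden. We measure throughput on $T$ time slots of uniformly random traffic. We prove that an $(\varepsilon,\delta)$-private channel of capacity $C$ carries, in expectation, at most $\max\{e^{O(C)}\sqrt{e^\varepsilon T},\,O(e^\varepsilon\delta T)\}$ payments. For fixed $C$ and $\varepsilon$, its long-run success rate is at most $\delta$. These bounds also hold across any cut of a network, whatever routing or noise the network uses.

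We then determine the optimal capacity of a channel, up to constant factors, at every throughput up to $T/3$. Here $\varepsilon$ is fixed, and $\delta$ lies between an inverse polynomial in $T$ and a small constant times the success rate. For $\delta=1/T$, carrying $T^\alpha$ payments takes capacity $\Theta(1)$ when $0<\alpha<1/2$, $\Theta(\sqrt{\log T})$ when $\alpha=1/2$, and $\Theta(\log T)$ when $1/2<\alpha<1$. Accepting half of the requests takes $\Theta(\log^2T)$.

## 1 Introduction

Payment channel networks (PCNs) let users transact without writing to a blockchain. Two parties lock coins in a channel once and then move them back and forth. Since the coins are reused, a small deposit supports an unlimited number of payments.

A channel must refuse payments that it cannot cover, and its refusals reveal its balance. Attackers exploit this to trace other users' payments [11]. Dotan, Tochner, Zohar and Gilad [6] addressed the problem with Twilight, whose relays perturb the liquidity check with noise from the tree mechanism [3, 7]. Twilight provides differential privacy, but its relays lock extra coins. In the authors' running example they lock about 9,500 coins to hide a payment of one coin, and the amount grows with the number of time slots $T$.

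This cost is established for one design, and it is not clear that other designs must pay it. Recent lower bounds for private counting [1, 9] do not settle the matter. A counter has to follow its input and publish accurate estimates. A channel publishes no estimate, and it controls its own balance, since it may reject any payment. A network can also randomize routes, split payments and send circular cover traffic. Some combination of these freedoms might conceivably keep a fixed deposit both private and useful forever.

We show that none does. Our benchmark is a channel that, in each slot, is idle or receives a unit request in one of the two directions, uniformly at random. We ignore fees and assume that the deposit is never replenished. As in Twilight, privacy must hold against an attacker who runs all the other clients. In this model, a private channel of fixed capacity carries only $O(\sqrt T+\delta T)$ payments, for fixed $\varepsilon$. The term $\delta T$ is the trivial one, obtained by ignoring all but a $\delta$ fraction of the requests.

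The exponent $1/2$ is exact. Below it, a constant deposit suffices even for polynomially small $\delta$. Table 1 shows the resulting phases. Theorem 3 gives one formula that interpolates between them.

| Expected payments carried | Least capacity, no privacy | Least capacity, with privacy |
|---|---|---|
| $T^\alpha$, $0<\alpha<1/2$ | $O(1)$ | $\Theta(1)$ |
| $\sqrt T$ | $O(1)$ | $\Theta(\sqrt{\log T})$ |
| $T^\alpha$, $1/2<\alpha<1$ | $O(1)$ | $\Theta(\log T)$ |
| $T/3$ (half of the requests) | $O(1)$ | $\Theta(\log^2T)$ |

Table 1: The cost of privacy for fixed $\alpha$, fixed $\varepsilon>0$, and $\delta=T^{-\kappa}$ with fixed $\kappa\ge1$.

The square root comes from a counting argument. A history of $N$ payments allows $N$ ways to delete one payment. Privacy requires each resulting history to be nearly as likely as the original. We prove, however, that a typical deletion from a bounded balance can be traced to one of $e^{O(C)}$ places, *regardless of the length of the history*. Each place spans about $T/N$ slots. Hence $N\lesssim e^{O(C)}\,T/N$.

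We make the following contributions, all in the model above:

- A square-root law for every private channel and every network cut, with a ceiling of $\delta$ on the long-run success rate (Theorem 2).
- A decoder that locates a unit jump, at most positions of any bounded integer sequence, with a list size independent of the sequence's length (Lemma 2).
- A channel mechanism that trades throughput for capacity, and matching lower bounds for fixed $\varepsilon$ (Theorems 1 and 3).
- The optimal capacity $\Theta(\varepsilon^{-1}\log^{3/2}T\sqrt{\log(1/\delta)})$ for accepting half of the requests, when $T^{-1/4}\le\varepsilon\le1$ and $\delta\le\varepsilon^2$ is small and at least inverse polynomial (Theorem 4).

## 2 A Primer on Channels and Cuts

**Channels.** A channel of capacity $C$ holds $C$ coins, divided between its two endpoints. We measure coins in units of one payment. A *forward* payment moves one coin from the left endpoint to the right, and a *backward* payment moves one coin the other way. Neither endpoint may go into debt. Thus, over any period, the numbers of forward and backward payments differ by at most $C$.

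**Cuts.** Divide the nodes of a network into two sides, and let $C$ be the total capacity of the channels between them. The wealth of either side stays in an interval of width $C$ [15]. A completed payment across the cut changes that wealth by one coin, however it is routed or split. A circular payment does not change it.

Seen through the success or failure of payments across the cut, the whole network is therefore a single channel of capacity $C$. Our lower bounds use only this information. They apply to networks even if a trusted party coordinates all relays. Our upper bounds are for a single channel.

## 3 Overview

Time consists of slots $1,\dots,T$. Slot $t$ holds a request $x_t\in\{-1,0,1\}$, where $0$ means that the slot is idle. A *protocol* is any randomized online rule that responds with $a_t\in\{0,x_t\}$. It may know $T$ in advance. We call $a=(a_1,\dots,a_T)$ the *ledger* and $S_t=a_1+\dots+a_t$ the *net flow*.

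### 3.1 Threat model

Alice owns one fixed slot. The attacker chooses the requests in all other slots, possibly adaptively, and sees the responses to them. He does not see Alice's request or her response.

### 3.2 Goals

**Integrity.** Let $C$ be a positive integer. A ledger is *feasible* if $|S_t-S_s|\le C$ for all $0\le s\le t\le T$. A protocol has *capacity* $C$ if its ledger is always feasible.

Twilight allows a small chance of overspending. If that chance is at most $\delta'$ against every attacker, halting just before the first violation gives a protocol in our model. This adds at most $(1+e^\varepsilon)\delta'$ to $\delta$.

**Privacy.** A protocol is *$(\varepsilon,\delta)$-private* if, for every attacker, every slot and direction for Alice, and every set $O$ of attacker views,

$$\Pr[O\mid\text{Alice requests}]\le e^\varepsilon\Pr[O\mid\text{Alice is idle}]+\delta,$$

and the same holds with the two scenarios exchanged. This is a form of joint differential privacy [13].

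**Throughput.** Let the requests $X_1,\dots,X_T$ be independent and uniform on $\{-1,0,1\}$, and let $A$ be the resulting ledger. This is the workload simulated in [6, §7.1], with idle slots added. The *throughput* is the expected number of nonzero entries of $A$. The *success rate* is the throughput divided by $2T/3$.

| Symbol | Description |
|---|---|
| $T,\ C,\ N$ | slots, capacity, required throughput |
| $L=\ln T$ | logarithm of the lifetime |
| $\lambda=\ln(T/N)$ | distance from full throughput |
| $g=\ln(N^2/T)$ | signed distance from the square-root threshold |
| $g_+,\ g_-$ | $\max\{g,0\}$ and $\max\{-g,0\}$ |
| $\beta=\ln\frac{N}{\delta T}$ | distance from the trivial throughput; $\lambda+\beta=\ln\frac1\delta$ |
| $u_j$ | the vector with $u_j(i)=1$ for $i\ge j$ and $0$ otherwise |

Table 2: Notation.

## 4 Sparse Payment Processing

Our mechanism serves requests only in a few secretly chosen slots. Alice's slot is unlikely to be one of them, so much weaker noise suffices to hide her. This is an instance of amplification by subsampling [12].

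### 4.1 Response mechanism

**Definition 1.** *Let $\omega,\Lambda\ge1$. A random vector $Z\in\mathbb R^n$ is an $(\omega,\Lambda,\delta_0)$-mask if $\|Z\|_\infty\le\omega$ always and*

$$\Pr[Z\pm u_j\in E]\le\Lambda\Pr[Z\in E]+\delta_0$$

*for both signs, all $2\le j\le n$ and all Borel sets $E$.*

The mechanism divides time into $n=\lfloor T/F\rfloor$ frames of $F$ slots and draws a mask $Z\in\mathbb R^n$. It has two modes. In *dense mode*, $F=1$ and every slot is open. In *sparse mode*, each frame independently has no open slot with probability $1/2$, and otherwise has one uniformly random open slot.

Requests outside open slots are rejected. At the open slot of frame $i$, with current net flow $S$, a request $x\in\{-1,1\}$ is accepted if and only if

$$x\,(S+Z_i)<2\omega. \tag{1}$$

**Theorem 1.** *Given an $(\omega,\Lambda,\delta_0)$-mask, the mechanism has capacity $2\lceil3\omega\rceil$. In sparse mode it is $(\Lambda/F,\delta_0/F)$-private and has throughput at least $n/6$. In dense mode it is $(\ln\Lambda,\delta_0)$-private and has success rate at least $1-1/(2\omega)$.*

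*Proof.* An accepted request has $xS<3\omega$. Hence $|S|\le\lceil3\omega\rceil$ at all times, which gives the capacity.

At each open slot, (1) allows at least one direction, so a payment is accepted with probability at least $1/3$. This gives throughput at least $n/6$ in sparse mode.

In dense mode, the expected change of $S^2$ is $2/3$ in a slot where both directions are allowed. If direction $x$ is blocked, then $xS\ge\omega$, and the expected change is at most $(1-2\omega)/3$. Since $\mathbb ES_T^2\ge0$, the expected number of slots with a blocked direction is at most $2T/(1+2\omega)$. Each causes a rejection with probability $1/3$, which gives the success rate.

For privacy, let Alice's slot lie in frame $j$. Fix the attacker's coins and the open slots of all other frames. If another slot of frame $j$ is open, the two scenarios give the same view, so condition on this not happening. Let $V(Z)$ be the view when Alice is idle, and let $P$ be its law. This view does not depend on whether her slot is open.

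Let $Q$ be the law of the view when her slot is open and she requests $x$. Let $B$ be the set of masks for which she is then accepted. The view is $V(Z)$ outside $B$ and $V(Z+xu_{j+1})$ on $B$, where $u_{n+1}=0$. Membership in $B$ depends only on $Z_1,\dots,Z_j$, so $B$ is invariant under translation by $u_{j+1}$. Applying Definition 1 to $B\cap V^{-1}(O)$ and to its translate gives

$$Q(O)\le\Lambda P(O)+\delta_0,\qquad P(O)\le\Lambda Q(O)+\delta_0.$$

This proves privacy in dense mode. In sparse mode, her slot is open with conditional probability $\theta=1/(F+1)$. When she requests, the view therefore has law $P'=(1-\theta)P+\theta Q$. We get $P'(O)\le(1+\theta\Lambda)P(O)+\theta\delta_0$ and $P(O)\le(1+1/F)P'(O)$. □

The privacy proof is unchanged if the attacker sees $S+Z_i$ at his open slots and may abort his payments. It therefore covers the free probes considered in [6].

### 4.2 Bounded noise

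Tree noise over all $n$ frames has magnitude growing with $n$. We instead build the tree over $2^h$ blocks of frames, and add a few fake unit jumps inside each block. We then reweight the distribution against large values, in the spirit of the norm-based mechanisms of [8, 16]. This enforces a hard bound on the noise at little cost in $\delta_0$.

**Lemma 1.** *Let $n\ge1$ and $h\ge0$ be integers, and let $s,\zeta\ge1$ and $y>0$. Put $r=\lceil n/2^h\rceil$. Let $r'=1$ if $r=1$, and $r'=4r$ otherwise. There is a mask in $\mathbb R^n$ with*

$$\omega=11s(h+1)+1+\frac\zeta y,\qquad\Lambda=r'e^{\Gamma+y},\qquad\delta_0=4e^{-\zeta},$$

*where $\Gamma=\min\left\{\dfrac hs,\ \dfrac h{2s^2}+\dfrac{\sqrt{2h\zeta}}s\right\}$.*

*Proof.* See Appendix A. □

## 5 Locating a Missing Payment

An attacker who adds up his own accepted payments obtains the true net flow, shifted from the moment that Alice paid. Our lower bounds rest on finding this shift. We can assume nothing about the true flow except that it is bounded.

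**Definition 2.** *Fix $C$ and $n$. A $(k,\eta,\gamma)$-locator assigns to each $w\in\mathbb Z^n$ a list $\mathcal L(w)\subseteq[n]$ of size at most $\eta n$, with the following property. For every $b\in\{-C,\dots,C\}^n$, all but at most $\gamma n$ indices $\tau$ satisfy $\tau\in\mathcal L(b+ku_\tau)$.*

The next lemma is our main tool. Its list size does not depend on $n$.

**Lemma 2.** *For all $C$, $n$ and $\gamma\in(0,1)$, there is a $(1,\eta,\gamma)$-locator with $\eta n=e^{4(2C+1)/\gamma}$.*

The decoder works upward through the possible values of $b$. At each value it tracks the interval around $\tau$ on which $b$ stays at least that high. The left end of this interval can be read off exactly. The right end must be guessed, but the guess costs only a constant number of bits on average.

*Proof.* Add $C$ to all entries, so that $b_i\in\{0,\dots,H-1\}$ with $H=2C+1$. We construct a randomized decoder that sees only $w$. Write $\pi_w(\tau)$ for the probability that it outputs $\tau$. We will show that, for every $b$,

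$$\frac1n\sum_{\tau=1}^n\ln\frac1{\pi_{b+u_\tau}(\tau)}\le4H. \tag{2}$$

The list $\mathcal L(w)=\{\tau:\pi_w(\tau)\ge e^{-4H/\gamma}\}$ then has the required size. By Markov's inequality it misses at most $\gamma n$ indices.

For $0\le v\le H$, cut $[n]$ after every $i<n$ with $b_i<v$. Call the resulting intervals the *$v$-parts*, and let $I_v$ be the one containing $\tau$. Thus $[n]=I_0\supseteq I_1\supseteq\dots\supseteq I_H=\{\tau\}$.

The decoder starts from $[n]$. For $v=0,\dots,H-1$, it updates its current interval $[l,r]$ as follows.

1. Let $l'-1$ be the last $i\in[l,r-1]$ with $w_i=v$. If there is none, let $l'=l$.
2. Cut $[l',r]$ into pieces after every $i\in[l',r-1]$ with $w_i=v+1$.
3. Scan the pieces from right to left. On reaching a piece $J$, stop with probability
$$\frac12\left(\frac{|J|}{\max J-l'+1}\right)^2,$$
and take $[l',\max J]$ as the new interval.

The decoder fails if some scan never stops. If its final interval is a single index, it outputs that index.

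Suppose that $w=b+u_\tau$ and that the current interval is $I_v=[l,r]$. Every $i\in[l,r-1]$ has $b_i\ge v$. For such $i$, we have $w_i=v$ exactly when $i<\tau$ and $b_i=v$. So step 1 finds the left end of $I_{v+1}=[l',r']$.

For $i\ge\tau$, we have $w_i=v+1$ exactly when $b_i=v$. So the piece containing $\tau$ ends at $r'$, and it has size at least $r'-\tau+1$. The pieces to its right are $(v+1)$-parts.

Let $q_v(\tau)$ be the probability that the scan stops at the piece containing $\tau$. Using $l'\le\tau$ and $-\ln(1-z/2)\le z$ for $z\in[0,1]$, we obtain

$$\ln\frac1{q_v(\tau)}\le\ln2+2\ln\frac{|I_{v+1}|}{r'-\tau+1}+\sum_J\frac{|J|^2}{(\max J-\tau+1)^2},$$

where $J$ ranges over all $(v+1)$-parts lying entirely to the right of $\tau$.

Now sum over $\tau\in[n]$. A part of size $m$ contributes $2\ln(m^m/m!)\le2m$ to the second term. A part $J$ contributes at most $\sum_{d>|J|}|J|^2/d^2\le|J|$ to the third. The average of $\ln(1/q_v(\tau))$ is therefore at most $\ln2+3<4$. Since $\pi_{b+u_\tau}(\tau)\ge\prod_vq_v(\tau)$, inequality (2) follows. □

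Lemma 2 says nothing once $C$ exceeds $\ln n$. For that range we adapt the tree-scoring argument of Harrison and Leeman [9], which builds on [1]. The idea of this second locator is theirs. We include a proof because we need it in a different form.

**Lemma 3.** *For every $\gamma\in(0,1)$ there are constants $K\ge1$ and $0<c\le1$ such that, for all $n\ge2$ and $C,k\ge1$, there is a $(k,\eta,\gamma)$-locator with*

$$\eta=K\exp\left(-c\min\{\ln n,\ k^2\ln^3n/C^2\}\right).$$

*Moreover, for each $b$, all but at most $\gamma n$ indices $\tau$ satisfy $\tau\in\mathcal L(b+k'u_\tau)$ for every integer $k'\ge k$.*

*Proof.* See Appendix B. □

## 6 Analysis

Throughout this section, fix an $(\varepsilon,\delta)$-private protocol of capacity $C$ with throughput at least $N>0$. Let $p(a)=\Pr[A=a]$ under the uniform workload.

### 6.1 Deleting payments

Write $1_D$ for the indicator vector of a set $D$ of slots. If a ledger $a$ has backward payments in all slots of $D$, then $a+1_D$ is the ledger with those payments deleted.

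**Lemma 4.** *For every set $D$ of $k$ slots and every set $E$ of ledgers,*

$$\Pr[A_t=-1\text{ for all }t\in D,\ A+1_D\in E]\le e^{k\varepsilon}\Pr[A\in E]+k3^{-k}e^{(k-1)\varepsilon}\delta.$$

*Proof.* Let $A^D$ be the ledger with its entries in $D$ set to zero. For each $t\in D$, it is a function of the view of an attacker who targets slot $t$. Fix the requests outside $D$, and change those in $D$ from $-1$ to $0$ one at a time. Applying privacy $k$ times and averaging gives

$$\Pr[A^D\in E\mid X_D=-1]\le e^{k\varepsilon}\Pr[A^D\in E\mid X_D=0]+ke^{(k-1)\varepsilon}\delta.$$

Both conditioning events have probability $3^{-k}$. The event in the lemma implies $X_D=-1$ and $A^D\in E$, while $X_D=0$ implies $A^D=A$. □

**Cells.** A protocol may accept payments at very irregular times, so we use its forward payments as a clock. Cut a ledger $a$ after its $3C$-th forward payment, after its $6C$-th, and so on. Call the complete segments *cells*. Let $n(a)$ be their number, and let $b_i(a)$ be the net flow at the end of cell $i$.

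If $a$ is feasible, each cell has between $2C$ and $4C$ backward payments, and $|b_i(a)|\le C$. Deleting $k$ backward payments from cell $\tau$ leaves the cells unchanged and turns $b(a)$ into $b(a)+ku_\tau$.

Assume that $N\ge28C$, and define

$$n_0=\frac N{24C},\qquad\ell=\frac{4T}{n_0}=\frac{96CT}N,\qquad\mu(a)=p(a)\,n(a)\,\mathbf 1[n(a)\ge n_0].$$

A feasible ledger with $N'$ payments has at least $(N'-C)/2$ forward payments, and hence at least $N'/(6C)-7/6$ cells. Since $n_0\ge7/6$, the total mass of $\mu$ satisfies

$$|\mu|\ge\frac N{6C}-2n_0=\frac N{12C}. \tag{3}$$

**Flags.** Fix $1\le k\le C$. Suppose that we have a $(k,\eta,1/2)$-locator for every length $n\ge n_0$, with a common value of $\eta$. Call a cell *short* if it has at most $\ell$ slots.

A ledger $a$ with $n(a)\ge n_0$ *flags* the slots of its short cells whose indices lie in $\mathcal L(b(a))$. It flags at most $\eta\,n(a)\,\ell$ slots. Other ledgers flag nothing.

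If $a$ is feasible and $n(a)\ge n_0$, call its cell $\tau$ *exposed* if the cell is short and $\tau\in\mathcal L(b(a)+ku_\tau)$. At most $n_0/4$ cells are not short, so at least $n(a)/4$ cells are exposed. Deleting any $k$ backward payments from an exposed cell gives a ledger that flags their slots.

**Lemma 5.** *Under these assumptions,*

$$\left(\frac{768\,e^\varepsilon T}N\right)^k(\eta+\delta)\ge1.$$

*Proof.* The *span* of a set of slots is its last slot minus its first. Call a set of $k$ slots *tight* if its span is at most $2(k-1)\ell/C$. By the bound $\binom mj\le(em/j)^j$, at most $Q=(2e\ell/C)^{k-1}$ tight sets start at any given slot.

In an exposed cell, consider the $C$ runs of $k$ consecutive backward payments that start at the cell's first $C$ backward payments. These runs exist because $C+k-1\le2C$. Each gap between consecutive backward payments lies in at most $k-1$ runs. The spans therefore sum to at most $(k-1)\ell$, and at least $C/2$ runs are tight.

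Apply Lemma 4 to every tight set $D$, taking $E$ to be the set of ledgers that flag the first slot of $D$. Summing over $D$ gives

$$\frac C8|\mu|\le e^{k\varepsilon}Q\,(\eta\ell|\mu|+\delta T).$$

Divide by $C|\mu|$ and use (3):

$$\frac18\le e^{k\varepsilon}\left(\frac{192eT}N\right)^{k-1}\frac{(96\eta+12\delta)T}N.$$

The lemma follows, since $192e<768$. □

### 6.2 The square-root law

**Theorem 2.** *For all $\varepsilon,\delta\ge0$, the throughput of an $(\varepsilon,\delta)$-private protocol of capacity $C$ is at most*

$$\max\left\{e^{18C}\sqrt{e^\varepsilon T},\ \ 1536\,e^\varepsilon\delta T\right\}.$$

*Moreover, for fixed $C$ and $\varepsilon$, its success rate is at most $\delta+o(1)$ as $T\to\infty$.*

*Proof.* Let $N$ be the throughput. The first bound is clear if $N<28C$. Otherwise, Lemma 2 provides locators with $k=1$ and

$$\eta=\frac{e^{16C+8}}{n_0}=\frac{24Ce^{16C+8}}N. \tag{4}$$

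By Lemma 5, either $N\le1536e^\varepsilon\delta T$ or $N\le1536e^\varepsilon\eta T$. In the second case, $N^2\le36864\,Ce^{16C+8}e^\varepsilon T\le e^{36C}e^\varepsilon T$.

For the success rate, fix $\gamma\in(0,1)$. Redefine flags and exposed cells for all ledgers with at least one cell, using Lemma 2 with this $\gamma$ and calling a cell short if it has at most $\sqrt T$ slots. Every ledger then flags at most $e^{4(2C+1)/\gamma}\sqrt T$ slots. Sum Lemma 4 over all single slots. The expected number of backward payments in exposed cells is at most

$$e^\varepsilon e^{4(2C+1)/\gamma}\sqrt T+\delta T/3.$$

A feasible ledger has at most $\gamma n(a)+\sqrt T$ other cells, and one final incomplete segment. Each of these holds at most $4C$ backward payments. Since $n(a)\le T/(3C)$, together they hold at most $2\gamma T+4C(\sqrt T+1)$.

Forward payments exceed backward payments by at most $C$. Hence $N\le2\delta T/3+4\gamma T+O_{C,\varepsilon,\gamma}(\sqrt T)$. Let $T\to\infty$ and then $\gamma\to0$. □

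The ceiling $\delta$ is approached by a trivial protocol. Ignore each request with probability $1-\delta$, and pass the others to a noiseless channel. This is $(0,\delta)$-private, and for fixed $\delta$ its success rate tends to $\delta C/(C+1)$.

**Lighter traffic.** Suppose that each direction is requested with probability $\rho/3$, where $1/T\le\rho\le1$. The right side of Lemma 4 then gains a factor $\rho^k$, and the throughput bound of Theorem 2 holds with $\rho T$ in place of $T$. The law thus depends on the number of requests, and not on how finely time is divided.

### 6.3 Repeated deletions

When $\delta$ is small, the protocol must also account for unlikely ledgers. We can then keep deleting payments until the ledger becomes infeasible.

**Lemma 6.** *If $N\ge28C$ and $\delta>0$, then $\beta=O\big(C\,(C+\varepsilon+g_-)\big)$, with an absolute constant.*

*Proof.* Use the flags of §6.1 with $k=1$ and $\eta$ as in (4). For $a$ in the support of $\mu$, let $G(a)$ be the set of its backward payments in exposed cells. Then $|G(a)|\ge Cn(a)/2$.

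For $t\in G(a)$, call the move $a\to a+1_t$ *exceptional* if $p(a)>2e^\varepsilon p(a+1_t)$. Let $P_t$ be the total probability of the ledgers with an exceptional move at slot $t$. Lemma 4, applied to the targets of these moves, gives $P_t\le P_t/2+\delta/3$. Thus $P_t\le\delta$.

Start with the measure $\nu_0=\mu$. To obtain $\nu_{j+1}$, divide the mass $\nu_j(a)$ equally among the moves in $G(a)$, and discard the mass sent along exceptional moves. A move that is not exceptional preserves $n(a)$ and leads to a ledger of positive probability. The retained mass therefore stays in the support of $\mu$.

Let $M=\max\{1,\ 4e^\varepsilon\eta\ell/C\}$. We claim that $\nu_j\le M^j\mu$. If this holds for $j$, each move out of $a$ carries mass at most $2M^jp(a)/C$. Mass enters a ledger $a'$ only through slots that $a'$ flags, with at most one move per slot. Hence

$$\nu_{j+1}(a')\le\eta\,n(a')\,\ell\cdot\frac{2M^j}C\cdot2e^\varepsilon p(a')\le M^{j+1}\mu(a'),$$

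which proves the claim. The mass discarded from $\nu_j$ is at most $(2M^j/C)\sum_tP_t\le2M^j\delta T/C$.

Each move raises $S_T$ by one, and feasible ledgers have $|S_T|\le C$. So $\nu_{2C+1}=0$, and all the mass has been discarded. By (3),

$$\frac N{12C}\le(2C+1)\,M^{2C}\,\frac{2\delta T}C.$$

That is, $e^\beta\le24(2C+1)M^{2C}$. By (4), $\ln M\le O(C)+\varepsilon+g_-$. □

## 7 The Cost of Privacy

Let $C^*(N)$ be the least capacity of an $(\varepsilon,\delta)$-private protocol with throughput at least $N$ over $T$ slots.

### 7.1 Capacity-throughput trade-off

The mechanism of §4 meets the lower bounds of §6.

**Theorem 3.** *Fix $\varepsilon>0$ and $\kappa\ge1$. There is a constant $\beta_0\ge1$ such that, for all sufficiently large $T$, all $1\le N\le T/3$ and all $T^{-\kappa}\le\delta\le e^{-\beta_0}N/T$,*

$$C^*(N)=\Theta\left(1+\frac\beta{g_-+\sqrt\beta}+\frac{g_+\sqrt{L\ln(1/\delta)}}\lambda\right).$$

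*The constants depend only on $\varepsilon$ and $\kappa$, and the symbols are those of Table 2.*

*Proof.* See Appendix C. □

The second term is the price of a small $\delta$. The third is the price of exceeding $\sqrt T$ payments. Substituting $\delta=T^{-\kappa}$ gives Table 1. Some upper limit on $\delta$ of order $N/T$ is necessary, because of the trivial protocol in §6.2.

Theorem 3 also shows that the exponential factor in Theorem 2 is needed. Take $\delta=T^{-\kappa}$ and $\sqrt L\le g\le L/2$. Then carrying $e^{g/2}\sqrt T$ payments takes capacity $\Theta(g)$.

### 7.2 Channels that accept most payments

Twilight operates at a high success rate and a small $\varepsilon$. In this regime we also determine the dependence on $\varepsilon$.

**Theorem 4.** *There is an absolute constant $\delta_*>0$ such that the following holds for each fixed $\kappa\ge1$ and all sufficiently large $T$. If $T^{-1/4}\le\varepsilon\le1$ and $T^{-\kappa}\le\delta\le\min\{\varepsilon^2,\delta_*\}$, then*

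$$C^*(T/3)=\Theta\left(\frac{\ln^{3/2}T\,\sqrt{\ln(1/\delta)}}\varepsilon\right),$$

*with constants depending only on $\kappa$. A capacity $C$ of this order also suffices for success rate at least $1-4/C$.*

*Proof.* See Appendix D. □

A noiseless channel rejects a $1/(C+1)$ fraction of requests in the long run. So, up to a constant factor in capacity, accepting half of the requests privately is as expensive as nearly matching a noiseless channel.

## 8 Related Work

Twilight [6] introduced the privacy goal that we study, and bounded the collateral of its own mechanism. It gives no lower bound for other protocols. Tang et al. [17] prove privacy-utility trade-offs for networks that publish noisy balances for routing, with privacy measured by the attacker's chance of identifying a payment's endpoints. In our setting nothing is published, and the leakage comes only from which payments succeed.

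The tree mechanism is due to Dwork et al. [7] and Chan et al. [3]. Cohen et al. [4] prove lower bounds for sparse counters and for a monitor that must report when a count crosses a threshold. Bairaktari, Dahl and Larsen [1] and Harrison and Leeman [9] recently determined the optimal error of private counters. These two papers are technically the closest to ours. Lemma 3 and its combination with group privacy follow their approach, and the capacity in Theorem 4 has the same order as the optimal counting error in [9].

Their theorems assume accurate estimates on inputs that the mechanism cannot control, whereas ours assume only that some payments are accepted. The deletion arguments of §6 bridge this difference. The square-root law also needs Lemma 2, since for fixed $C$ the list size guaranteed by Lemma 3 still grows polynomially in $n$.

Cummings, Pennock and Wortman Vaughan [5] show that a class of noisy market makers cannot combine bounded loss with lasting privacy. Lemma 4 can be read as a quantitative form of deletion tolerance for point processes [10, 14]. We borrow the name "square-root law" from covert communication [2], where the law arises for a different reason: a detector accumulates evidence over many transmissions.

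## 9 Conclusion

In our model, a fixed deposit cannot keep a payment channel both private and useful indefinitely. Beyond the payments that $\delta$ allows for free, it supports only about the square root of the offered traffic. Routing and coordination between relays cannot overcome this limit across a cut. We determined the capacity needed to do better, up to constant factors, and gave a mechanism that attains it.

These results are asymptotic, and our constants are too large to show that Twilight's concrete deposit is close to optimal. The lower bounds also rely on the attacker knowing all other payments, as differential privacy requires. The dependence on $\varepsilon$ at low success rates remains open, as do matching constructions for networks with many pairs of users.

## A Constructing the Mask

*Proof of Lemma 1.* Pad the $n$ coordinates to $2^h$ blocks of length $r$, and place the blocks at the leaves of a binary tree. Give each node an independent Laplace variable of scale $s$. If $r>1$, also give each coordinate an independent integer *step*, equal to $v$ with probability proportional to $(4r)^{-|v|}$.

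Let $Z^0_i$ be the sum of the $h+1$ Laplace variables on the path to the block of $i$, plus the steps in that block up to and including $i$.

**Size.** A step $\xi$ satisfies $\mathbb E2^{|\xi|}\le1+2\sum_{v\ge1}(2r)^{-v}\le1+2/r$. By Markov's inequality and a union bound, the absolute values of the steps in some block sum to more than $h+5$ with probability at most $e^2/32<1/4$.

A Laplace variable $Y$ satisfies $\mathbb Ee^{|Y|/(2s)}=2$. So the absolute values on some path sum to more than $2s(2h+3)$ with probability at most $2^{2h+1}e^{-2h-3}<1/4$. Hence $\|Z^0\|_\infty\le\omega_0:=11s(h+1)$ with probability at least $1/2$.

**Shifts.** Fix $j\ge2$ and a sign. If $r>1$, we add $\pm u_j$ to $Z^0$ by adding $\pm1$ to step $j$ and to at most $h$ nodes that cover the later blocks. If $r=1$, we change only at most $h$ nodes that cover the blocks from $j$ onward.

Consider the ratio of the joint density of the variables before this translation to the density after it. The step contributes a factor of at most $r'$. Each changed node contributes an independent term to the logarithm of the ratio. This term lies in $[-1/s,1/s]$ and has mean $1/s+e^{-1/s}-1\le1/(2s^2)$. By Hoeffding's inequality, the ratio is at most $r'e^\Gamma$ outside an event $\mathcal B$ of probability at most $e^{-\zeta}$.

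**Reweighting.** Multiply the joint density by

$$\varphi(Z^0)=e^{-y\max\{0,\ \|Z^0\|_\infty-\omega_0\}}\,\mathbf 1[\|Z^0\|_\infty\le\omega]$$

and normalize. Let $Z$ denote $Z^0$ under the new law. The normalizing constant is at least $1/2$. Under the new law, each of the events $\mathcal B$ and $\{\|Z\|_\infty>\omega-1\}$ therefore has probability at most $2e^{-\zeta}$.

Outside these events, $\varphi(Z)\le e^y\varphi(Z\pm u_j)$, so the translation decreases the new density by a factor of at most $r'e^{\Gamma+y}$. Integrating over $\{Z\pm u_j\in E\}$ gives Definition 1. □

## B The Tree Locator

*Proof of Lemma 3.* Let $h=\lceil\log_4n\rceil$. Pad each sequence to length $4^h<4n$ by repeating its last entry. For $\tau\le n$, padding commutes with adding a multiple of $u_\tau$. Place the indices at the leaves of a 4-ary tree, and set

$$\gamma'=\frac\gamma{12},\qquad R=k+\frac{128C}{\gamma'h},\qquad\theta=\frac{kh}{32R},\qquad\eta_0=e^{-\theta^2/(2h)}.$$

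For a sequence $w$ and an internal node $v$, let $\Delta_v(w)$ be the minimum of $w$ over the third child of $v$ minus its minimum over the first child. Let $\psi_v(w)$ be $\Delta_v(w)/R$, clipped to $[-1,1]$.

Define the score $\sigma(\tau;w)$ by following the path from the root to $\tau$. At a node $v$, add $\psi_v(w)$ if the path enters the second child, and subtract $\psi_v(w)$ if it enters the fourth.

For fixed $w$ and uniform $\tau\in[4^h]$, the partial scores form a martingale with increments in $[-1,1]$. By Azuma's inequality, each of the events $\sigma\ge\theta$ and $\sigma\le-\theta$ has probability at most $\eta_0$.

If $\eta_0>\gamma'$, let $\mathcal L(w)=[n]$. Otherwise, let $\mathcal L(w)=\{\tau\le n:\sigma(\tau;w)\ge\theta\}$. In both cases $|\mathcal L(w)|\le n\eta_0/\gamma'$. This has the claimed form, because $\eta_0=\exp(-k^2h/(2048R^2))$.

It remains to count the missed indices when $\eta_0\le\gamma'$. Fix $b$, and let $\tau$ be uniform in $[4^h]$. Moving from $v$ to a random child raises the minimum of $b$ by at least $|\Delta_v(b)|/4$ in expectation. The total rise along the path is at most $2C$. So the sum of $|\Delta_v(b)|$ along the path has expectation at most $8C$.

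Each of the following conditions fails with probability at most $\gamma'$.

1. That sum is at most $8C/\gamma'$. This follows from Markov's inequality.
2. The path enters a second child at least $h/8$ times. By Hoeffding's inequality, this fails with probability at most $e^{-h/32}\le\eta_0$.
3. $\sigma(\tau;b)\ge-\theta$.

Suppose that all three hold, and add $k'u_\tau$ to $b$, where $k'\ge k$. At a node where the path enters the fourth child, $\Delta_v$ is unchanged. At a node where it enters the second child, $\Delta_v$ increases by $k'$.

By condition 1, at most $h/16$ nodes on the path have $|\Delta_v(b)|>R-k$. By condition 2, at least $h/16$ terms of the score therefore increase by at least $k/R$, and no term decreases. The score rises by at least $2\theta$, so it reaches $\theta$ by condition 3. At most $3\gamma'4^h\le\gamma n$ indices are missed. □

## C Trade-off Analysis

We prove Theorem 3. Constants may depend on $\varepsilon$ and $\kappa$. Write

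$$f_1=\frac\beta{g_-+\sqrt\beta},\qquad f_2=\frac{g_+\sqrt{L\ln(1/\delta)}}\lambda.$$

The hypotheses give $\ln3\le\lambda\le L$, $\beta\ge\beta_0$ and $\lambda+\beta=\ln(1/\delta)\le\kappa L$.

### C.1 Lower bound

Consider a private protocol with capacity $C\ge1$ and throughput at least $N$. If $N<T^{1/4}$, then $g_->L/2$, so $1+f_1+f_2=O(1)$ and there is nothing to prove.

Assume therefore that $N\ge T^{1/4}$. Since $1+f_1+f_2=O(L^2)$, we may also assume that $C\le L^3$. For large $T$, we then have $N\ge28C$ and $\ln n_0\ge h:=L/5$.

**The term $f_1$.** If $C>\sqrt\beta$, then $C>f_1$. Otherwise, Lemma 6 gives $\beta=O(C(\sqrt\beta+g_-))$, so $C=\Omega(f_1)$.

**The term $f_2$.** Choose $\beta_0>\ln(1536e^\varepsilon)+1$. Theorem 2 then gives $g\le36C+\varepsilon$, so $C=\Omega(g_+)$. For any fixed $c_1>0$, this proves $C=\Omega(f_2)$ when $\lambda\ge c_1L$.

Now let $\lambda<c_1L$. Take $K$ and $c$ from Lemma 3 with $\gamma=1/2$, and put

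$$\lambda'=\ln\frac{768e^\varepsilon T}N=\Theta(\lambda),\qquad k=\left\lfloor\frac{\min\{\ln(1/\delta)-1,\ ch/2\}}{\lambda'}\right\rfloor.$$

By the choice of $\beta_0$, and for $c_1$ small enough, $k\ge1$. It follows that $k=\Theta(\ln(1/\delta)/\lambda)$.

The protocol also has capacity $C'=\max\{C,k\}\le L^3$. We apply Lemma 5 with this capacity and with $\eta=K\exp(-c\min\{h,\ k^2h^3/C'^2\})$. Since $e^{k\lambda'}\delta\le1/e$, it gives $\eta\ge e^{-k\lambda'}/2$. That is,

$$c\min\{h,\ k^2h^3/C'^2\}\le k\lambda'+\ln(2K).$$

For large $T$, the right side is less than $ch$, so the minimum is its second argument. Therefore

$$C'^2=\Omega\left(\frac{kL^3}\lambda\right)=\Omega\left(\frac{L^3\ln(1/\delta)}{\lambda^2}\right).$$

This exceeds $k^2$ for large $T$, so $C'=C$. Since $g\le L$, we conclude that $C=\Omega(f_2)$. □

### C.2 Upper bound

By Theorem 1, it suffices to find a suitable mask with $\omega=O(1+f_1+f_2)$. Choose a constant $\lambda_0\ge\ln12$ such that $\lambda+\ln(\varepsilon/24)\ge\lambda/2$ for all $\lambda\ge\lambda_0$.

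If $\lambda<\lambda_0$, use dense mode, whose throughput is at least $T/3$. Privacy holds if $\Lambda\le e^\varepsilon$ and $\delta_0\le\delta$.

If $\lambda\ge\lambda_0$, use sparse mode with $F=\lfloor T/(12N)\rfloor\ge T/(24N)$. Then $6N\le n\le24N$, so the throughput is at least $N$. Privacy holds if $\Lambda\le\varepsilon F$ and $\delta_0\le\delta F$.

In both modes $\delta F=\Omega(e^{-\beta})$. So the requirement on $\delta_0$ is met by taking $\zeta=\beta+O(1)$ in Lemma 1. We choose the other parameters in three cases. Below, $K$ is a sufficiently large constant.

**Case 1: $N\ge T^{3/4}$.** Take $h=\lceil\log_2n\rceil$, so that $r'=1$. In either mode it suffices to have $\Gamma+y\le c_2\lambda$, where $c_2=\min\{1/2,\ \varepsilon/\lambda_0\}$. Take

$$y=\frac{c_2\lambda}2,\qquad s=\frac{K\sqrt{L\ln(1/\delta)}}\lambda\ge1.$$

The second bound in the definition of $\Gamma$ is $O(\lambda/K)$, which is at most $c_2\lambda/2$ for large $K$. Since $g\ge L/2$, we get $\omega=O(sL+\beta/\lambda)=O(f_2)$.

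In the remaining cases $N<T^{3/4}$. For large $T$ we are then in sparse mode, with

$$F\ge T^{1/4}/24,\qquad\varepsilon F\ge(\varepsilon/24)Ne^{-g}.$$

**Case 2: $N<T^{3/4}$ and $g_-\le K\sqrt\beta$.** Take $y=\sqrt\beta$ and $h=\lceil K(g_++\sqrt\beta)\rceil=O(L)$. Choose a constant $s$ with $h/s\le\min\{h/4,\ L/10\}$. Since $r'\le4+96N2^{-h}$,

$$\Lambda\le4e^{L/10+\sqrt\beta}+96Ne^{-0.4h+\sqrt\beta}.$$

The first term is at most $\varepsilon F/2$ for large $T$, and the second is at most $\varepsilon F/2$ for large $K$. We get $\omega=O(g_++\sqrt\beta)$. This is $O(f_1+f_2)$, because $f_2\ge g_+$ and here $f_1=\Omega(\sqrt\beta)$.

**Case 3: $g_->K\sqrt\beta$.** Take $h=0$, $s=1$ and $y=g_-/2$. Since $g_->K$, we have $\Lambda\le96Ne^{g_-/2}\le\varepsilon F$. Finally, $\omega=O(1+\beta/g_-)=O(1+f_1)$. □

## D Dependence on ε

We prove Theorem 4.

### D.1 Upper bound

Use dense mode with $h=\lceil\log_2T\rceil$, $\zeta=\ln(4/\delta)$, $y=\varepsilon/2$ and $s=K\sqrt{L\zeta}/\varepsilon$. For a large absolute constant $K$, we have $\Gamma\le\varepsilon/2$. Hence $\Lambda\le e^\varepsilon$, $\delta_0=\delta$ and $\omega=O(L^{3/2}\sqrt{\ln(1/\delta)}/\varepsilon)$. By Theorem 1, the capacity is $C=2\lceil3\omega\rceil\le8\omega$, and the success rate is at least $1-4/C$. □

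### D.2 Lower bound

Lemma 5 loses a constant factor for each deleted payment, which is too much when $\varepsilon$ is small. Here we avoid that loss by deleting a sparse random subset of the requests in a long window.

Consider a private protocol with capacity $C$ and throughput at least $T/3$. We may assume that $C\le\sqrt T$. Take $K$ and $c$ from Lemma 3 with $\gamma=0.01$, and set

$$v=\min\left\{\ln\frac1\delta,\ \frac{cL}3\right\},\qquad k=\left\lfloor\frac v{400\varepsilon}\right\rfloor,\qquad W=1600k^2,\qquad q=\frac1{40k}.$$

For small $\delta_*$ and large $T$, we have $k\ge20$ and $n:=\lfloor T/W\rfloor\ge T^{1/3}$. Divide the first $nW$ slots into $n$ windows of length $W$. In this proof, $b(a)$ lists the net flows at the ends of the windows. Let $\mathcal L$ be the $(k,\eta,0.01)$-locator of Lemma 3.

Choose a uniformly random window $\tau$. Form $D$ by including each slot of that window that holds a backward request, independently with probability $q$. Let $A^D$ be the ledger with its entries in $D$ set to zero.

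**The deletion is found.** The expected number of accepted backward payments in the windows is at least $(T/3-C)/2-W\ge T/7$. So window $\tau$ has at least $W/20$ of them with probability at least $1/7-1/20>0.09$.

On that event, the number of them in $D$ is binomial with mean at least $2k$. By a Chernoff bound, it is less than $k$ with probability at most $e^{-k/4}<0.01$. Similarly, since $qW=40k$, we have $|D|>80k$ with probability less than $0.01$. Finally, $\tau$ is independent of $A$, so it is one of the indices that the locator misses for $b(A)$ with probability at most $0.01$. Hence

$$\Pr\big[|D|\le80k,\ \tau\in\mathcal L(b(A^D))\big]\ge0.06.$$

Let $X'$ be the workload $X$ with the slots of $D$ made idle, and let $A'$ be the ledger that the protocol produces on $X'$. Condition on $(X,\tau,D)$ and apply privacy once for each slot of $D$, as in Lemma 4. This gives

$$0.06\le e^{80k\varepsilon}\Big(\Pr[\tau\in\mathcal L(b(A'))]+80k\delta\Big). \tag{5}$$

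**False alarms are rare.** Given $\tau$, the requests in $X'$ are independent. They are uniform outside window $\tau$. Inside it, they take the values $-1,0,1$ with probabilities $(1-q)/3$, $(1+q)/3$ and $1/3$. The density of $X'$ relative to the uniform workload therefore has second moment $(1+2q^2/3)^W\le e^{2/3}<2$.

Under the uniform workload, $\tau$ is independent of the ledger, so it is listed with probability at most $\eta$. By the Cauchy–Schwarz inequality, $\Pr[\tau\in\mathcal L(b(A'))]\le\sqrt{2\eta}$.

**Combining the bounds.** We have $e^{80k\varepsilon}\le e^{v/5}\le\delta^{-1/5}$. Since $\delta\le\varepsilon^2$, we also have $80k\delta\le\sqrt\delta\,\ln(1/\delta)$. For small $\delta_*$, the term with $\delta$ thus contributes at most $0.03$ to the right side of (5). It follows that $\eta=\Omega(e^{-2v/5})$, that is,

$$c\min\{\ln n,\ k^2\ln^3n/C^2\}\le2v/5+O(1).$$

Since $v\le cL/3\le c\ln n$, the minimum is its second argument for large $T$. Therefore

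$$C=\Omega\left(\frac{kL^{3/2}}{\sqrt v}\right)=\Omega\left(\frac{L^{3/2}\sqrt v}\varepsilon\right).$$

As $\delta\ge T^{-\kappa}$, we have $v=\Omega(\ln(1/\delta))$, which completes the proof. □
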